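# A short proof of the filtering equations for cluster identification

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the Zakai and Kushner–Stratonovich equations in Wu's cluster identification model, for a general history-dependent intensity and an arbitrary test function. The filter is first written as a finite sum over labellings of the observed events. Both equations are then read off from this sum, without stochastic calculus or a limiting argument.

The recursions for the "mother quake" model follow from the same sum. One of the published recursions is corrected.

## 1. Introduction

Consider a catalogue of earthquakes in which some entries are isolated and others belong to clusters. The catalogue gives the time and place of each quake but not its type. One would like to know the conditional law of the types, and to update it as the catalogue grows.

Wu [10] treats this as a filtering problem, with the clusters as signal and the isolated quakes as Poisson noise. The main result there, Theorem 2.4, gives a Zakai equation for the unnormalized filter and a Kushner–Stratonovich equation for the normalized one. Its proof expands the product of a test function and the likelihood by stochastic integration by parts, takes conditional expectations inside the resulting integrals, and applies Itô's formula to a quotient.

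The general literature offers other routes. The innovations method rests on martingale representation; see [3], and [2] for path-dependent jump signals. Filters for the history of a marked point process are studied in [1]. For finite Markov chains, Confortola and Fuhrman [4] give an elementary derivation by discretizing time and passing to the limit.

In this article we compute the filter first and find its equations afterwards. The hidden state moves only when a quake is observed, so the catalogue leaves finitely many possible histories, and each has an explicit weight. A weight evolves exponentially between quakes and splits into three at a quake. These two facts are the two terms of the Zakai equation.

The ingredients have precedents, the closest being in [10] itself. The proof there uses the conditional independence of the types under the reference measure, and Appendix A there expresses the likelihood as a sum over labellings in order to estimate parameters. Such sums are also familiar in target tracking [8]. Computing a filter by linear evolution between jumps followed by normalization is classical [5, 7, 9]. Our contribution is to show that the sum proves the general theorem and makes the stochastic calculations unnecessary.

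Section 2 states the model, the sum and the theorem. Section 3 treats the mother quake model, and Section 4 compares the proof with the earlier ones. All proofs are in the Appendix, and none uses a result of [10].

## 2. The generic model

### 2.1. Formulation of the model

A quake is a point $y=(u,s)$, where $s$ is its time and $u$ is its mark in a measure space $(E,\nu)$. Write $\mathrm dy=\nu(\mathrm du)\,\mathrm ds$ and $E_t=E\times[0,t]$. All functions are taken to be measurable.

Under a reference probability $Q$, the following are independent:

- Poisson random measures $N$ (single quakes) and $C$ (cluster quakes), with intensities $\gamma(y)\ge0$ and $\lambda_Q(y)>0$;
- coins $I_1,I_2,\ldots$, each equal to $1$ with probability $p$ and to $0$ with probability $q=1-p$;
- an initial value $D_0\in\{0,1\}$, with any law $\mu$.

We observe $O=N+C$, which generates the filtration $\{\mathcal F^O_t\}$. As in [10], there are finitely many observations in bounded time; that is, $\int_{E_t}(\gamma+\lambda_Q)\,\mathrm dy<\infty$. List them as $y_i=(u_i,\tau_i)$ with $0=\tau_0<\tau_1<\cdots$, putting $\tau_{k+1}=\infty$ if there are only $k$.

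The process $D$ indicates whether a cluster is active, and it is constant between points of $C$. At the $j$th point of $C$ it becomes $1$ if it was $0$, and $1-I_j$ if it was $1$. The hidden state is $X_t=(h_t,\eta_t)$. Here $\eta_t$ is the restriction of $C$ to $E_t$, and $h_t$ has an atom at $(D_s,s)$ for $s=0$ and for each cluster quake time $s\le t$. Let $\alpha(h,\eta)$ be the latest recorded value of $D$.

For a function $f$ of the state and a quake $y=(u,s)$, put
$$
f^0(h,\eta)=f(h+\delta_{(0,s)},\eta+\delta_y),\qquad f^1(h,\eta)=f(h+\delta_{(1,s)},\eta+\delta_y),
$$
$$
f_{\rm new}=(1-\alpha)f^1+\alpha(pf^0+qf^1). \tag{2.1}
$$
Thus $f_{\rm new}$ is the value of $f$ after a cluster quake at $y$, averaged over the coin.

Let $\lambda(y,x)\ge0$ be the cluster intensity in state $x$. The likelihood $L$ solves
$$
L(t)=1+\int_{E_t}\Big(\frac{\lambda(y,X_{s-})}{\lambda_Q(y)}-1\Big)L(s-)\,[C(\mathrm dy)-\lambda_Q(y)\,\mathrm dy]. \tag{2.2}
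$$
Following [10], we assume that this pathwise equation makes sense (its integrals converge absolutely) and that $L$ is a martingale for the filtration $\{\mathcal F_t\}$ of the model. The law $P$ is defined by $\mathrm dP=L(t)\,\mathrm dQ$ on $\mathcal F_t$. The intensities need not be bounded, and $\nu$ need not be finite.

Equation (2.2) is a scalar linear differential equation between cluster quakes, and each cluster quake multiplies $L$ by $\lambda/\lambda_Q$. Hence, with $\mathrm e^{-\infty}=0$,
$$
L(t)=\exp\Big\{-\int_{E_t}[\lambda(y,X_{s-})-\lambda_Q(y)]\,\mathrm dy\Big\}\prod_{y\in C\cap E_t}\frac{\lambda(y,X_{s-})}{\lambda_Q(y)}. \tag{2.3}
$$

### 2.2. The filtering equations

The two filters are
$$
\phi(f,t)=E^Q[f(X_t)L(t)\mid\mathcal F_t^O],\qquad \pi(f,t)=E^P[f(X_t)\mid\mathcal F_t^O].
$$
The conditional laws involved have finite support, so these expressions make sense for every real $f$.

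Label an observation $\mathsf n$ if it belongs to $N$, $\mathsf p$ if it belongs to $C$ and its coin is $1$, and $\mathsf q$ if it belongs to $C$ and its coin is $0$. A *labelling* of the first $k$ observations is an element
$$
c=(c_0,c_1,\ldots,c_k)\in S_k=\{0,1\}\times\{\mathsf n,\mathsf p,\mathsf q\}^k,
$$
where $c_0$ specifies $D_0$. Together with the observations, $c$ determines the hidden path $x^c_s$ for $s<\tau_{k+1}$. Set
$$
(g_{\mathsf n},g_{\mathsf p},g_{\mathsf q})=(\gamma,\;p\lambda,\;q\lambda).
$$
For $\tau_k\le t<\tau_{k+1}$, define the *weight* of $c$ by
$$
w_c(t)=\mu(c_0)\exp\Big\{-\int_{E_t}[\lambda(y,x^c_{s-})-\lambda_Q(y)]\,\mathrm dy\Big\}\prod_{i=1}^k\frac{g_{c_i}(y_i,x^c_{\tau_i-})}{\gamma(y_i)+\lambda_Q(y_i)}. \tag{2.4}
$$

**Lemma 2.1.** *On $\{\tau_k\le t<\tau_{k+1}\}$, $Q$-almost surely,*
$$
\phi(f,t)=\sum_{c\in S_k}w_c(t)f(x_t^c). \tag{2.5}
$$
*Moreover, $P$-almost surely, $\phi(1,t)>0$ and $\pi(f,t)=\phi(f,t)/\phi(1,t)$.*

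We use these versions of the filters from now on. In the next statement $\gamma$, $\lambda_Q$, $\lambda$ and $f_{\rm new}$ are taken at the integration variable $y=(u,s)$, and the filters act on the state variable.

**Theorem 2.2** (Wu [10], Theorem 2.4). *Almost surely under $Q$ and under $P$, for all $f$ and all $t\ge0$,*
$$
\begin{aligned}
\phi(f,t)={}&\phi(f,0)-\int_{E_t}\phi\big(f[\lambda-\lambda_Q],s\big)\,\mathrm dy\\
&+\int_{E_t}\phi\Big(f_{\rm new}\frac{\lambda}{\lambda_Q}-f,\,s-\Big)\frac{\lambda_Q}{\lambda_Q+\gamma}\,O(\mathrm dy).
\end{aligned}\tag{2.6}
$$
*Almost surely under $P$, for all $f$ and all $t\ge0$,*
$$
\begin{aligned}
\pi(f,t)={}&\pi(f,0)-\int_{E_t}\big\{\pi(f\lambda,s)-\pi(f,s)\pi(\lambda,s)\big\}\,\mathrm dy\\
&+\int_{E_t}\frac{\pi(f_{\rm new}\lambda,s-)-\pi(\lambda,s-)\pi(f,s-)}{\pi(\lambda+\gamma,s-)}\,O(\mathrm dy),
\end{aligned}\tag{2.7}
$$
*and the denominator is positive at every observation.*

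## 3. Solutions in the mother quake model

Suppose now that $D_0=0$ and that an active cluster grows at a rate determined by its first quake, the mother. Let $e_0=1-\alpha$. For $i\ge1$, let $e_i$ indicate that a cluster with mother $y_i$ is active; this is $\theta_0(y_i)\alpha$ in [10]. These functions depend on the observations, which is allowed because Theorem 2.2 holds for all $f$ at once.

On the states possible after $k$ observations, exactly one of $e_0,\ldots,e_k$ equals $1$. The model is
$$
\lambda(y,\cdot)=\sum_{i=0}^k\lambda_i(y)e_i. \tag{3.1}
$$
Here $\lambda_0=\varepsilon$ is the rate at which clusters start, and for $i\ge1$, $\lambda_i(u,s)=\lambda(u,s,y_i)$ is the rate of offspring of $y_i$. The total rates $a_i(s)=\int_E\lambda_i(u,s)\,\nu(\mathrm du)$ are assumed locally integrable.

**Theorem 3.1.** *The following hold $P$-almost surely, for all $f$. For $\tau_k\le t<\tau_{k+1}$, let $r_i(t)=\exp\{-\int_{\tau_k}^t(a_i-a_0)\,\mathrm ds\}$. Then*
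$$
\pi(e_if,t)=\frac{r_i(t)\,\pi(e_if,\tau_k)}{\sum_{j=0}^kr_j(t)\,\pi(e_j,\tau_k)},\qquad 0\le i\le k, \tag{3.2}
$$
*and, for almost every such $t$,*
$$
\frac{\mathrm d}{\mathrm dt}\pi(f,t)=-\sum_{i=1}^k[a_i(t)-a_0(t)]\,[\pi(e_if,t)-\pi(f,t)\pi(e_i,t)]. \tag{3.3}
$$
*At $y=y_{k+1}$, write $\pi_-=\pi(\cdot,\tau_{k+1}-)$, $\pi_+=\pi(\cdot,\tau_{k+1})$ and $d=\gamma+\sum_{j=0}^k\lambda_j\pi_-(e_j)$. Then*
$$
\pi_+(f)=\frac1d\Big\{\gamma\pi_-(f)+\varepsilon\pi_-(e_0f^1)+\sum_{j=1}^k\lambda_j\pi_-\big(e_j[pf^0+qf^1]\big)\Big\}, \tag{3.4}
$$
$$
\pi_+(e_if)=\frac{\gamma\pi_-(e_if)+q\lambda_i\pi_-(e_if^1)}{d}\quad(1\le i\le k),\qquad
\pi_+(e_{k+1}f)=\frac{\varepsilon\pi_-(e_0f^1)}{d}. \tag{3.5}
$$

This contains Theorem 3.2 of [10]. Summing (3.2) over $i$ also gives the solution of (3.3) in closed form.

*Remark 3.2.* Taking $f=1$ gives Theorem 3.1 of [10], with one correction. The formula printed there for $\pi_+(e_{k+1})$ has the additional term $q\sum_{j\ge1}\lambda_j\pi_-(e_j)/d$, which should be deleted. For example, if $\gamma=0$, then $y_1$ is surely a mother and $y_2$ is surely her offspring. Thus $\pi(e_2,\tau_2)=0$, while the printed formula gives $q$. Theorem 3.2 of [10] agrees with (3.5).

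## 4. Discussion

The saving comes from the order of the steps. In [10], one first derives a stochastic equation for $f(X_t)L(t)$ and then projects it onto the observations. This requires a covariation, a product formula, and an exchange of conditional expectation with both the time integral and the integral against $O$. Here we condition at a fixed time, where the answer is a finite sum, and what remains is deterministic. This is also why $f$ needs no integrability assumption and one null set serves for all $f$ and $t$.

The proof likewise needs neither the representation theorem of the innovations method nor the approximation of [4]. It does not use the Girsanov lemma of [10], whose role is to interpret $\lambda$ as an intensity under $P$. In the mother quake model, [10] derives a nonlinear system of differential equations and identifies its solution by uniqueness. Here (3.2) is visible in the weights.

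The argument does rely on the hidden state being constant between observations. For signals that move unobserved, the sum is no longer finite, and the general methods retain their advantage.

## Appendix: Proofs

We use the colouring theorem for Poisson processes ([6], Chapter 5). Let a Poisson process have integrable intensity $m=\sum_jm_j$, a finite sum of non-negative functions. Give each point $y$, independently, the label $j$ with probability $m_j(y)/m(y)$. Then the points with the various labels form independent Poisson processes with intensities $m_j$. Indeed, if $j(y)$ is the label of $y$ and $0\le v_j\le1$, their joint generating functional is
$$
E\prod_yv_{j(y)}(y)=E\prod_y\sum_j\frac{m_j(y)}{m(y)}v_j(y)=\prod_j\exp\Big\{-\int(1-v_j)m_j\,\mathrm dy\Big\}.
$$

**Proof of Lemma 2.1.** Colour $C$ by its coins. Under $Q$, the points of $E_t$ labelled $\mathsf n,\mathsf p,\mathsf q$ then form independent Poisson processes with intensities
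$$
(m_{\mathsf n},m_{\mathsf p},m_{\mathsf q})=(\gamma,\;p\lambda_Q,\;q\lambda_Q).
$$
Colouring $O$ with probabilities $m_j/(\gamma+\lambda_Q)$ produces the same joint law. So, given $\mathcal F_t^O$, the labelling $c$ has probability
$$
\mu(c_0)\prod_{i=1}^k\frac{m_{c_i}(y_i)}{\gamma(y_i)+\lambda_Q(y_i)}. \tag{A.1}
$$
The product of (A.1) with the value of (2.3) along $x^c$ is $w_c(t)$. This proves (2.5).

The rest is Bayes' formula. On $\mathcal F_t^O$, the density of $P$ with respect to $Q$ is $\phi(1,t)$, which is therefore $P$-almost surely positive. By (2.5), $\phi(f,t)$ vanishes wherever $\phi(1,t)$ does. Hence, for bounded $f$ and $A\in\mathcal F_t^O$,
$$
E^P[\mathbf 1_Af(X_t)]=E^Q[\mathbf 1_A\phi(f,t)]=E^P[\mathbf 1_A\phi(f,t)/\phi(1,t)].
$$
This identifies the conditional law of $X_t$ under $P$. $\square$

**Proof of Theorem 2.2.** Fix an integer horizon $T$ and an observation path on $[0,T]$. Outside a set that is null for $Q$, and so for $P$, equation (2.2) holds along every labelling whose probability (A.1) is positive. Terms of weight zero are omitted from all sums. We compute the derivative of each filter between observations and its jump at an observation.

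*Between observations.* Each state $x_t^c$ is constant, and $w_c$ is a constant multiple of $L$ along $x^c$. By (2.2), $w_c$ is absolutely continuous with $w_c'=-w_c\int_E(\lambda-\lambda_Q)\,\mathrm d\nu$, where $\lambda$ is taken at the state $x_t^c$. So the finite sum (2.5) is absolutely continuous, and almost everywhere
$$
\frac{\mathrm d}{\mathrm dt}\phi(f,t)=-\int_E\phi\big(f[\lambda-\lambda_Q],t\big)\,\nu(\mathrm du). \tag{A.2}
$$

*At an observation $y=(u,s)$.* Each labelling has three extensions, which by (2.4) act as follows.

| New label | Factor in the weight | New value of $f$ |
|---|---|---|
| $\mathsf n$ | $\gamma/(\gamma+\lambda_Q)$ | $f$ |
| $\mathsf p$ | $p\lambda/(\gamma+\lambda_Q)$ | $(1-\alpha)f^1+\alpha f^0$ |
| $\mathsf q$ | $q\lambda/(\gamma+\lambda_Q)$ | $f^1$ |

Adding the three contributions and using (2.1) gives
$$
\phi(f,s)=\frac{\phi(\gamma f+\lambda f_{\rm new},s-)}{\gamma+\lambda_Q}. \tag{A.3}
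$$
The jump of $\phi(f,\cdot)$ is therefore $\phi(\lambda f_{\rm new}-\lambda_Qf,s-)/(\gamma+\lambda_Q)$. These jumps and the integral of (A.2) add up to (2.6).

*Normalization.* Under $P$ we may assume $\phi(1,T)>0$, so some $w_c(T)$ is positive. By (2.4), the weights of the initial segments of this $c$ stay bounded away from zero on $[0,T]$. Hence so does $\phi(1,\cdot)$, and $\pi(f,\cdot)$ is absolutely continuous between observations. The quotient rule and (A.2) give
$$
\frac{\mathrm d}{\mathrm dt}\pi(f,t)=-\int_E\big\{\pi(f\lambda,t)-\pi(f,t)\pi(\lambda,t)\big\}\,\nu(\mathrm du). \tag{A.4}
$$
Since $1_{\rm new}=1$, dividing (A.3) by its case $f=1$ gives
$$
\pi(f,s)=\frac{\pi(\gamma f+\lambda f_{\rm new},s-)}{\pi(\gamma+\lambda,s-)}, \tag{A.5}
$$
where the denominator is positive because $\phi(1,s)>0$. Subtracting $\pi(f,s-)$ from (A.5) leaves the integrand against $O$ in (2.7). These jumps and the integral of (A.4) add up to (2.7). $\square$

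**Proof of Theorem 3.1.** From time $\tau_k$ to time $t$, (2.4) multiplies the weight of every labelling with $e_i=1$ by $r_i(t)$ and by a positive factor common to all labellings. The common factor cancels on normalizing, which proves (3.2).

Substituting $\int_E\lambda\,\mathrm d\nu=a_0+\sum_{i\ge1}(a_i-a_0)e_i$ into (A.4) gives (3.3). Substituting (3.1) and (2.1) into (A.5) gives (3.4).

After a cluster quake at $y_{k+1}$, an earlier $y_i$ is the active mother exactly when she was so before and her cluster survives. The new quake is the mother exactly when no cluster was active. That is,
$$
(e_if)_{\rm new}=qe_if^1\quad(1\le i\le k),\qquad (e_{k+1}f)_{\rm new}=e_0f^1.
$$
Since $\pi_-(e_{k+1}f)=0$, applying (A.5) to $e_if$ and to $e_{k+1}f$ gives (3.5). $\square$
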